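\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\avar}{avar}
\DeclareMathOperator{\acov}{acov}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Av}{\operatorname{Av}_{\pi}}

\title{Sharp asymptotic variance bounds and Fisher intervals\\ for Shapley values of variance explained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fryer, Str\"umke and Nguyen built Wald intervals for the Shapley decomposition of $R^2$ from a variance formula that involves the whole correlation matrix. We ask what the Shapley values alone say about their sampling error. For a fixed number $d$ of covariates and finite fourth moments, we prove that the estimate of a Shapley value $v$ has asymptotic variance at most $4\kappa v(1-v)\max(v,1-v)$, however collinear the covariates are. Here $\kappa$ is a kurtosis coefficient, equal to one for normal data. Over normal models of all dimensions the bound is sharp at every $v$, as is its extension to linear combinations. We then apply Fisher's $z$ transformation to the square root of a Shapley value, with a reflection above $v=1/2$. The resulting interval is asymptotically valid, uniformly over all nonsingular covariance matrices for which $v$ stays away from one, including those with $v=0$. The confidence level must be at least a constant close to $0.785$, and this threshold is exact for $d\ge2$. The Wald interval has no such guarantee. For elliptical data whose response is uncorrelated with the covariates, its worst limiting coverage at nominal level $95\%$ is below $95\%$ exactly when $d\ge8$, and tends to zero as $d$ grows.
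\end{abstract}

\section{Introduction}

Consider $n$ independent copies of $Z=(Y,X_1,\dots,X_d)^\top$, whose covariance matrix $\Sigma$ is nonsingular. For $S\subseteq[d]=\{1,\dots,d\}$, let $R_S^2$ be the sample coefficient of determination of $Y$ on the covariates in $S$, and let $\rho_S^2$ be its population value. Given an ordering $\pi$ of $[d]$, write $S_j(\pi)$ for the set of covariates that precede $j$. Write $\Av$ for the average over all $d!$ orderings. The sample and population Shapley values are
\[
V_j=\Av\big[R^2_{S_j(\pi)\cup\{j\}}-R^2_{S_j(\pi)}\big],\qquad
v_j=\Av\big[\rho^2_{S_j(\pi)\cup\{j\}}-\rho^2_{S_j(\pi)}\big].
\]
We add the unexplained shares $V_0=1-R^2_{[d]}$ and $v_0=1-\rho^2_{[d]}$, so that $(v_0,\dots,v_d)$ is a probability vector. We put $\xi_j=\sqrt n\,(V_j-v_j)$.

This decomposition goes back to \cite{LMG,Kruskal}; see \cite{LC,HS} for its game-theoretic justification. Its uncertainty has usually been assessed by the bootstrap \cite{Gromping,HS}. Building on limit theory for differences of squared multiple correlations \cite{HO,OF}, Fryer, Str\"umke and Nguyen \cite{FSN} computed the asymptotic covariance of the $\xi_j$ for elliptical data and proposed Wald confidence intervals (CIs). Their formula has order $4^d$ terms and uses the inverses of all principal submatrices of the correlation matrix. Nevertheless, in their equicorrelated simulations the CIs were widest at moderate correlation and narrowed as the matrix approached singularity.

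This suggests a question. \emph{How large can the sampling error of a Shapley value be, given only the value itself?} For a regression coefficient there is no bound, because of variance inflation. A bound for Shapley values would let a reader attach CIs to a published decomposition without the correlation matrix.

For fixed $d$ and finite fourth moments, we prove that
\begin{equation}\label{eq:envelope}
\avar(\xi_j)\le\kappa\,g(v_j),\qquad g(v)=4v(1-v)\max(v,1-v),
\end{equation}
where $\avar$ denotes asymptotic variance. The constant $\kappa$, defined in \eqref{eq:kappa}, reduces to the kurtosis coefficient of \cite{FSN} for elliptical data. No smaller function than $g$ works in all dimensions. For $v\le1/2$, $\kappa g(v)$ is the asymptotic variance of a squared correlation coefficient with population value $v$ in an elliptical model. It is therefore natural to treat $\sqrt{V_j}$ as a correlation and apply Fisher's transformation \cite{Fisher}.

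A variance bound does not justify this near $v_j=0$, where the limit law is not normal and depends on the design. We control all such limits at once, using an inequality of Sz\'ekely and Bakirov \cite{SB}. At confidence levels of about $0.785$ or more, the Fisher interval turns out to be asymptotically valid uniformly over $\Sigma$, provided that $v_j$ stays away from one.

The closest later work treats other aspects of Shapley inference. Williamson and Feng \cite{WF} give Wald CIs for nonparametric Shapley importance, and split the sample to test for zero importance. Gnasso \cite{Gnasso} gives Wald CIs for conditional Shapley importance, assuming a nondegenerate influence function. Whitehouse, Sawarni and Syrgkanis \cite{WSS} treat moments of local SHAP attributions. Broto et al.\ \cite{BBCM} obtain high-dimensional rates for block-diagonal covariance matrices with eigenvalues bounded away from zero and infinity. We know of no earlier sharp variance bound in terms of the Shapley values, nor of a coverage guarantee for them that is uniform over collinear designs. Our negative result on Wald CIs rests on the theory of singular Wald statistics of Drton and Xiao \cite{DX}. What we add to it is that Shapley values approach their worst case.

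Section~\ref{sec:main} proves the variance bounds and constructs the CIs. Section~\ref{sec:studies} studies the limiting coverage of the Wald CI. Section~\ref{sec:app} revisits the real estate analysis of \cite{FSN}, and Section~\ref{sec:disc} concludes.

\section{Main results}\label{sec:main}

\subsection{The covariance matrix}

Write
\[
Y=\mu_0+y^\top W,\qquad X_j=\mu_j+x_j^\top W,
\]
where $W\in\mathbb R^{d+1}$ has mean zero, identity covariance and finite fourth moments. The matrix $A=(y,x_1,\dots,x_d)$ is invertible and $\Sigma=A^\top A$. We scale $Y$ so that $|y|=1$. The data are elliptical when $W$ is spherical. In all limits as $n\to\infty$, the dimension $d$ and the law of $W$ are fixed. \emph{Uniformly} means uniformly over $A$, with no restriction on its condition number.

Let $\hat S$ be the sample covariance matrix of $W_1,\dots,W_n$. Then $D_n=\sqrt n\,(\hat S-I)$ converges in law to a centred Gaussian matrix $D$, and $\var\tr(KD)=\var(W^\top KW)$ for symmetric $K$. With $\|\cdot\|$ the Frobenius norm, define
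\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\tfrac12\var(W^\top KW):\ K=K^\top,\ \tr K=0,\ \|K\|=1\Big\}>0 .
\end{equation}
For spherical $W$, every admissible $K$ gives the same value $\mathbb E|W|^4/\{(d+1)(d+3)\}$. This is Mardia's coefficient \cite{Mardia}, as normalized in \cite{FSN}. For normal data $\kappa=1$.

Let $\hat\kappa$ be \eqref{eq:kappa} computed under the empirical law of the centred and whitened observations; this is an eigenvalue calculation. For elliptical data, Mardia's estimator may be used instead. Either estimator is consistent and does not depend on $A$.

Let $P_S$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$. Put $e_S=y-P_Sy$ and $\sigma_S^2=|e_S|^2=1-\rho_S^2$. For $j\in[d]$ and $S=S_j(\pi)$, define
\[
N_j^\pi=e_Se_S^\top-e_{S\cup\{j\}}e_{S\cup\{j\}}^\top,\qquad\text{and let}\quad N_0^\pi=e_{[d]}e_{[d]}^\top .
\]
Set $N_j=\Av N_j^\pi$ and $M_j=N_j-v_j\,yy^\top$. Then $\sum_{j=0}^dN_j^\pi=yy^\top$, $\tr N_j=v_j$ and $\tr M_j=0$.

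\begin{lem}\label{lem:linear}
Uniformly, $\xi_j=\tr(M_jD_n)+o_P(1)$ for $0\le j\le d$. Hence, for all real $c_0,\dots,c_d$,
\[
\avar\Big(\sum_jc_j\xi_j\Big)\le2\kappa\Big\|\sum_jc_jM_j\Big\|^2,
\]
with equality for elliptical data.
\end{lem}

\begin{proof}
Let $H=\hat S-I$ and suppose $\|H\|\le1/2$. The sample residual variance for $S$ is the minimum, over $l$ in the range of $P_S$, of
\[
(e_S+l)^\top\hat S(e_S+l)=\sigma_S^2+e_S^\top He_S+2l^\top He_S+l^\top\hat Sl .
\]
The minimum of the last two terms lies in $[-2\|H\|^2,0]$. Dividing by $y^\top\hat Sy$ gives
\[
1-R_S^2=\sigma_S^2+e_S^\top He_S-\sigma_S^2\,y^\top Hy+O(\|H\|^2),
\]
with an absolute constant. Take differences and average over $\pi$. The variance statement follows from \eqref{eq:kappa}, since the $M_j$ are traceless.
\end{proof}

\begin{rem}\label{rem:closed}
For elliptical data, the covariance in \cite[Thm.~1]{FSN} is therefore $\acov(\xi_j,\xi_k)=2\kappa\tr(M_jM_k)$. This needs sums over subsets rather than over pairs of subsets. Also, $e_{[d]}^\top M_je_{[d]}=-v_jv_0^2$ for $j\in[d]$. So the variance is positive, and the Wald CI is valid at a fixed $\Sigma$, whenever $v_j>0$.
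\end{rem}

\subsection{The variance of the Shapley values}

\begin{lem}\label{lem:orth}
For each $\pi$, the matrices $N_0^\pi,\dots,N_d^\pi$ are orthogonal in the Frobenius inner product. The numbers $q_j=\Av\|N_j^\pi\|^2$ sum to one, and for every $G\subseteq\{0,\dots,d\}$,
\begin{equation}\label{eq:q}
\sum_{j\in G}q_j\le1-\Big(1-\sum_{j\in G}v_j\Big)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $S_a$ consist of the first $a$ covariates in $\pi$. For $0\le a\le d$, put $F_a=e_{S_a}e_{S_a}^\top$ and $t_a=\sigma_{S_a}^2$. Put $F_{d+1}=0$ and $t_{d+1}=0$. Since $e_S^\top e_T=\sigma_T^2$ for $S\subseteq T$, we have $\tr(F_aF_b)=t_{\max(a,b)}^2$. The increments $F_{a-1}-F_a$ are thus orthogonal, with squared norms $t_{a-1}^2-t_a^2$. These increments are the $N_j^\pi$.

The intervals $(t_a,t_{a-1}]$ partition $(0,1]$. If $I_j^\pi$ is the one belonging to $j$, then
\[
v_j=\Av|I_j^\pi|,\qquad \|N_j^\pi\|^2=\int_{I_j^\pi}2t\,dt .
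\]
In particular $\sum_jq_j=1$. The integral of $2t$ over a subset of $(0,1]$ of length $p$ is at most $1-(1-p)^2$. This function of $p$ is concave, so averaging over $\pi$ gives \eqref{eq:q}.
\end{proof}

\begin{thm}\label{thm:bound}
Assume finite fourth moments. For real $c_0,\dots,c_d$, let $\bar c=\sum_jc_jv_j$. Then
\begin{equation}\label{eq:general}
\avar\Big(\sum_{j=0}^dc_j\xi_j\Big)\le2\kappa\sum_{j,k=0}^dv_jv_k\max\big\{(c_j-\bar c)^2,(c_k-\bar c)^2\big\}.
\end{equation}
In particular, \eqref{eq:envelope} holds. For elliptical data, $j\in[d]$ and $0<v_j<1/2$, equality holds in \eqref{eq:envelope} if and only if both $Y$ and $X_j$ are uncorrelated with every other covariate.
\end{thm}

\begin{proof}
Put $w_j=(c_j-\bar c)^2$. Because $\sum_jN_j=yy^\top$, we have $\sum_jc_jM_j=\sum_j(c_j-\bar c)N_j$. By Jensen's inequality and Lemma~\ref{lem:orth},
\[
\Big\|\sum_jc_jM_j\Big\|^2\le\Av\Big\|\sum_j(c_j-\bar c)N_j^\pi\Big\|^2=\sum_jw_jq_j=\int_0^\infty\sum_{j:\,w_j>s}q_j\,ds .
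\]
Let $J,J'$ be independent indices with law $(v_0,\dots,v_d)$. By \eqref{eq:q}, the integrand is at most $\Pr\{\max(w_J,w_{J'})>s\}$. Integrating and applying Lemma~\ref{lem:linear} proves \eqref{eq:general}.

Now let $c$ be the indicator of $j$ and write $v=v_j$. Then $w_J$ equals $(1-v)^2$ with probability $v$, and $v^2$ otherwise. So $\mathbb E\max(w_J,w_{J'})=g(v)/2$, which gives \eqref{eq:envelope}.

For the equality case, let $\Delta^\pi=|I_j^\pi|$. We have $\sum_kw_kq_k=(1-2v)q_j+v^2$ and
\[
q_j=\Av\big[2\sigma^2_{S_j(\pi)}\Delta^\pi-(\Delta^\pi)^2\big]\le2v-v^2 .
\]
If $0<v<1/2$, equality in \eqref{eq:envelope} forces $q_j=2v-v^2$. Hence $\Delta^\pi=v$ and $\sigma^2_{S_j(\pi)}=1$ for every $\pi$. The latter says that $y\perp x_k$ for all $k\ne j$. Then $\Delta^\pi=(y^\top x_j)^2/|x_j-P_{S_j(\pi)}x_j|^2$, and its constancy gives $x_j\perp x_k$ for all $k\neq j$.

Conversely, under these orthogonality relations $N_j=yy^\top-e_{\{j\}}e_{\{j\}}^\top$. It follows that $\|M_j\|^2=2v(1-v)^2$, which is $g(v)/2$ for all $v\le1/2$.
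\end{proof}

\begin{rem}
For elliptical data and a given share in $(0,1/2)$, any correlation of $Y$ or $X_j$ with the other covariates thus strictly \emph{reduces} the variance. Also, bounding the maximum in \eqref{eq:general} by a sum shows that the asymptotic covariance matrix is at most $4\kappa\{\operatorname{diag}(\mathbf v)-\mathbf v\mathbf v^\top\}$, where $\mathbf v=(v_0,\dots,v_d)^\top$. To first order, the decomposition is never noisier than multinomial proportions from $n/(4\kappa)$ trials.
\end{rem}

One might expect the average over orderings to leave room for improvement. It does not, because duplicating covariates can make one ordering of the underlying factors almost certain.

\begin{thm}\label{thm:sharp}
Let $k\ge2$, let $\gamma_1,\dots,\gamma_k$ be real, and let $a_1,\dots,a_k>0$ sum to one. There is a sequence of normal models, of growing dimension and with covariates partitioned into groups $G_1,\dots,G_k$, such that:
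\begin{enumerate}
\item $\sum_{j\in G_i}v_j\to a_i$ for each $i$;
\item with $c_j=\gamma_i$ on $G_i$ and $c_0=0$, both sides of \eqref{eq:general} have the same limit.
\end{enumerate}
Moreover, for each $v\in(0,1)$, the supremum of $\avar(\xi_j)$ over normal models of all dimensions and covariates $j$ with $v_j=v$ is $g(v)$.
\end{thm}

\begin{proof}
Let $\bar\gamma=\sum_ia_i\gamma_i$, and label the groups so that $|\gamma_i-\bar\gamma|$ is nonincreasing. Take independent standard normal variables $U_i$, $\eta_0$ and $\eta_{il}$, and put
\[
Y=\sqrt{a_1-\varepsilon^2}\,U_1+\sum_{i=2}^k\sqrt{a_i}\,U_i+\varepsilon\eta_0 .
\]
For $i<k$, let $G_i$ consist of $m^{k-i}$ covariates $U_i+\varepsilon\eta_{il}$. Let $G_k$ consist of $U_k$ alone. The covariance matrix is nonsingular. We compute in the Euclidean space with orthonormal basis $U_i,\eta_0,\eta_{il}$, which changes no inner product.

Fix $m$ and let $\varepsilon\to0$. Then $e_S$ tends to the sum of $\sqrt{a_i}\,U_i$ over those $i$ for which $S\cap G_i$ is empty. In a random ordering, $G_{i+1}$ first appears before $G_i$ with probability $1/(m+1)$. So as $m\to\infty$, the groups first appear in the order $1,\dots,k$ with probability tending to one. In this iterated limit, $N_0\to0$ and $\sum_{j\in G_i}N_j$ tends to
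\[
r_{i-1}r_{i-1}^\top-r_ir_i^\top,\qquad r_i=\sum_{l>i}\sqrt{a_l}\,U_l .
\]
These limits have traces $a_i$. They are orthogonal, with squared norms $\tau_{i-1}^2-\tau_i^2$, where $\tau_i=\sum_{l>i}a_l$. By Lemma~\ref{lem:linear}, the variance tends to
\[
2\sum_i(\gamma_i-\bar\gamma)^2(\tau_{i-1}^2-\tau_i^2).
\]
Here $\tau_{i-1}^2-\tau_i^2$ is the probability that the smaller of two independent draws from $(a_i)$ equals $i$. So this is also the limit of the right side of \eqref{eq:general}. A diagonal sequence proves the first claim.

For $v\le1/2$, the value $g(v)$ was attained in the proof of Theorem~\ref{thm:bound}. For $v>1/2$, take $k=2$, $(\gamma_1,\gamma_2)=(0,1)$ and $a_2=v$. The single covariate $U_2$ is independent of the others, so its Shapley value is exactly $v$ throughout, and its variance tends to $g(v)$.
\end{proof}

\subsection{The square roots of the Shapley values}

Near zero, the linear term in Lemma~\ref{lem:linear} no longer dominates. We work instead with semipartial correlations, which remain smooth there. Let $\mathcal Q_k$ be the class of finite sums $\sum_i\lambda_i\zeta_i^2$, where the $\zeta_i$ are independent standard normal, $0\le\lambda_i\le1$ and $\sum_i\lambda_i\le k$.

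\begin{lem}\label{lem:root}
Let $G\subseteq[d]$ have $k$ elements. Every sequence of matrices $A_n$ has a subsequence along which
\[
n\sum_{j\in G}\big(\sqrt{V_j}-\sqrt{v_j}\big)^2\le\kappa Q_n+o_P(1),
\]
where $Q_n$ converges in law to a member of $\mathcal Q_k$.
\end{lem}

\begin{proof}
Fix $\pi$. Apply Gram--Schmidt to the $x_j$ in the order $\pi$, followed by $y$, to obtain the columns of an orthogonal matrix $U$. Put $b=U^\top y$. Then $b_a^2$ is the population increment of $\rho^2$ at step $a$.

Let $U^\top\hat SU=TT^\top$ be the Cholesky factorization. The map $T^\top$ carries the sample inner product to the Euclidean one, and it preserves the span of the first $a$ coordinate vectors for each $a$. The sample increments are therefore the squared coordinates of $\hat b=T^\top b/|T^\top b|$.

Let $L(D)$ be the lower triangular matrix with $L+L^\top=U^\top DU$. The Cholesky factor is smooth near $I$ and $|b|=1$, so uniformly
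\begin{equation}\label{eq:chol}
\sqrt n\,(\hat b-b)=\ell(D_n)+o_P(1),\qquad \ell(D)=(I-bb^\top)L(D)^\top b .
\end{equation}
For $c\perp b$, we have $c^\top\ell(D)=\tr(KU^\top DU)$, where $K$ is symmetric with $K_{ia}=c_ab_i/2$ for $i\ge a$. Now $\tr K=c^\top b/2=0$ and
\[
2\|K\|^2=\sum_ac_a^2\Big(\frac{b_a^2}{2}+\sum_{i>a}b_i^2\Big)\le|c|^2 .
\]
Since also $b^\top\ell(D)=0$, definition \eqref{eq:kappa} gives $\cov\ell(D)\preceq\kappa I$.

Write $b_j^\pi,\hat b_j^\pi,\ell_j^\pi$ for the coordinates belonging to covariate $j$. Then $v_j=\Av(b_j^\pi)^2$ and $V_j=\Av(\hat b_j^\pi)^2$. The triangle inequality in $L^2$ of the orderings gives
\[
\big(\sqrt{V_j}-\sqrt{v_j}\big)^2\le\Av\big(\hat b_j^\pi-b_j^\pi\big)^2 .
\]
By \eqref{eq:chol}, the claimed inequality holds with $Q_n=\kappa^{-1}\Av\sum_{j\in G}\ell_j^\pi(D_n)^2$.

Each pair $(U,b)$ lies in a compact set, so along a subsequence all the linear maps $\ell^\pi$ converge. Then $Q_n$ converges in law to the corresponding quadratic form in $D$. Write $D$ as a linear image of a standard normal vector. For each $\pi$, the covariance bound shows that $\kappa^{-1}\sum_{j\in G}\ell_j^\pi(D)^2$ is a quadratic form in that vector with rank at most $k$ and eigenvalues in $[0,1]$. The average of these forms has eigenvalues in $[0,1]$ and trace at most $k$.
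\end{proof}

The ratio of the densities of $\chi_2^2/2$ and $\chi_1^2$ is $\sqrt{2\pi x}\,e^{-x/2}$, which crosses one exactly twice. Their distribution functions therefore cross exactly once on $(0,\infty)$, at $x_*=1.5364\ldots$, and
\begin{equation}\label{eq:cross}
\Pr(\chi_2^2/2\le x)<\Pr(\chi_1^2\le x)\qquad(0<x<x_*).
\end{equation}
Their common value at $x_*$ is approximately $0.785$.

\begin{lem}\label{lem:tail}
Let $Q\in\mathcal Q_k$. Then $\Pr(Q\le x)\ge\Pr(\chi_k^2\le x)$ if either {\rm(a)} $k=1$ and $x\ge x_*$, or {\rm(b)} $x\ge k+4$.
\end{lem}

\begin{proof}
By adding terms we may assume $\sum_i\lambda_i=k$. Part (a) is then the theorem of Sz\'ekely and Bakirov \cite{SB}: for $x\ge x_*$, the law $\chi_1^2$ minimizes $\Pr(Q\le x)$ among positive semidefinite quadratic forms in centred Gaussian variables with mean one.

For (b) we use the interpolation argument of \cite{SB,RS,Hallman}. Unless all weights are $0$ or $1$, two of them lie in $(0,1)$, say $\lambda_1\ge\lambda_2$. Increase $\lambda_1$ and decrease $\lambda_2$ at unit speed until one of them reaches an endpoint. Differentiating the Laplace transform $\prod_i(1+2\lambda_is)^{-1/2}$ along this path gives
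\[
\frac{d}{dt}\Pr(Q\le x)=2(\lambda_1-\lambda_2)f'(x),
\]
where $f$ is the density of $Q+\lambda_1\chi_2^2+\lambda_2\tilde\chi_2^2$, with independent summands. This density is unimodal \cite[Thm.~4]{SB}.

Write the last sum as $\sum_i\theta_i\zeta_i^2$ with $\theta_i>0$, so that $\sum_i\theta_i\le k+4$. Differentiating its Laplace transform in $s$ gives the standard identity
\[
xf(x)=\int_0^xf(x-u)\,\frac12\sum_ie^{-u/(2\theta_i)}\,du\le(k+4)\max f .
\]
So the mode is at most $k+4$, and $f'(x)\le0$ for $x\ge k+4$. Thus $\Pr(Q\le x)$ does not increase along the path. Finitely many such moves lead to $\chi_k^2$.
\end{proof}

The next lemma shows that limits with many degrees of freedom really occur for a single Shapley value. Put $B_j=\Av\big[P_{S_j(\pi)\cup\{j\}}-P_{S_j(\pi)}\big]$, a positive semidefinite matrix of trace one.

\begin{lem}\label{lem:null}
Let the data be elliptical, with $Y$ uncorrelated with all covariates. Then, jointly in $j\in[d]$, $nV_j$ converges in law to $\kappa\,\zeta^\top B_j\zeta$, where $\zeta$ is standard normal in the $d$-dimensional space $y^\perp$. For each $j$ and each $m\in[d]$, the covariates can be chosen so that $B_j$ is arbitrarily close to $1/m$ times an orthogonal projection of rank $m$.
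\end{lem}

\begin{proof}
Let $H=\hat S-I$, and let $s$ be the component of $\hat Sy$ in $y^\perp$. Each $R_S^2$ is a quadratic form in $s$ whose matrix is smooth in $\hat S$ and equals $P_S$ at $\hat S=I$. Thus, as a function of the symmetric matrix $\hat S$,
\begin{equation}\label{eq:null}
V_j=s^\top B_js+O(\|H\|^3),\qquad \nabla V_j=y(B_js)^\top+(B_js)y^\top+O(\|H\|^2).
\end{equation}
Since $\sqrt n\,s$ converges in law to $\sqrt\kappa\,\zeta$, the first claim follows.

For the second, take $j=1$ and an orthonormal basis $u_1,\dots,u_d$ of $y^\perp$. Let $x(t)=\sum_{i=1}^mt^{i-1}u_i$. Put $x_l=x(\varepsilon l)$ for $l\le m$, and $x_l=u_l$ for $l>m$. The latter covariates are orthogonal to the former and do not affect $B_1$.

Let $S\subseteq[m]$ have $r$ elements. The successive divided differences of $x(\cdot)$ at the nodes $\varepsilon l$, $l\in S$, span the range of $P_S$. They tend to $u_1,\dots,u_r$ as $\varepsilon\to0$, so $P_S\to\sum_{i\le r}u_iu_i^\top$. The position of covariate $1$ among the first $m$ covariates is uniform under $\Av$. Hence $B_1\to m^{-1}\sum_{i\le m}u_iu_i^\top$.
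\end{proof}

\subsection{The confidence intervals}

Let $z=\Phi^{-1}(1-\alpha/2)$, and define
\[
h(v)=\int_0^v\frac{dt}{\sqrt{g(t)}}=
\begin{cases}
\artanh\sqrt v,&0\le v\le1/2,\\
2\artanh(1/\sqrt2)-\artanh\sqrt{1-v},&1/2\le v\le1 .
\end{cases}
\]
The \emph{Fisher interval} for $v_j$ is
\[
\mathcal I_n=\big\{v\in[0,1]:\ |h(V_j)-h(v)|\le z\sqrt{\hat\kappa/n}\big\}.
\]
When it lies below $1/2$, its endpoints are
\begin{equation}\label{eq:fisher}
\tanh^2\Big(\max\big\{0,\ \artanh\sqrt{V_j}\pm z\sqrt{\hat\kappa/n}\big\}\Big).
\end{equation}

\begin{thm}\label{thm:ci}
Fix $d$, a law of $W$ with finite fourth moments, $j\in[d]$ and $\eta\in(0,1)$.
\begin{enumerate}
\item If $z^2\ge x_*$, then
\[
\liminf_{n\to\infty}\ \inf_{A:\,v_j\le1-\eta}\Pr(v_j\in\mathcal I_n)\ge1-\alpha ,
\]
with equality for elliptical data.
\item If $0<z^2<x_*$, $d\ge2$ and the data are elliptical, then at some fixed $\Sigma$ with $v_j=0$ the limiting coverage of $\mathcal I_n$ is below $1-\alpha$.
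\item If $G\subseteq[d]$ has $k\ge1$ elements and $x\ge k+4$, then
\[
\liminf_{n\to\infty}\ \inf_A\ \Pr\Big\{n\sum_{i\in G}\big(\sqrt{V_i}-\sqrt{v_i}\big)^2\le\hat\kappa x\Big\}\ge\Pr(\chi_k^2\le x),
\]
with equality for elliptical data.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1, take a sequence of sample sizes and matrices along which the coverage tends to the lower limit. Passing to a subsequence, assume that $v_j\to v\le1-\eta$ and $M_j\to M$.

Suppose $v>0$. By Lemma~\ref{lem:linear} and Theorem~\ref{thm:bound}, $\xi_j$ converges in law to $\tr(MD)$, which is centred normal with variance at most $\kappa g(v)$. The function $h$ is continuously differentiable on $(0,1)$, with $h'=g^{-1/2}$. Hence $\sqrt{n/\hat\kappa}\,\{h(V_j)-h(v_j)\}$ has a centred normal limit with variance at most one, and the limiting coverage is at least $1-\alpha$.

Suppose $v=0$. Then $V_j\to0$ in probability, so
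\[
|h(V_j)-h(v_j)|=\{1+o_P(1)\}\,\big|\sqrt{V_j}-\sqrt{v_j}\big| .
\]
By Lemma~\ref{lem:root}, the limiting coverage is at least $\Pr(Q<z^2)$ for some $Q\in\mathcal Q_1$. Since $Q$ has no positive atom, Lemma~\ref{lem:tail}(a) bounds this below by $1-\alpha$.

For elliptical data, the equality design of Theorem~\ref{thm:bound}, with a small positive $v_j$, has limiting coverage exactly $1-\alpha$. This completes part 1.

For part 2, use Lemma~\ref{lem:null} with $m=2$. The limiting coverage can be made arbitrarily close to $\Pr(\chi_2^2/2\le z^2)$, which is below $1-\alpha$ by \eqref{eq:cross}.

Part 3 follows from the same subsequence argument, using Lemmas~\ref{lem:root} and~\ref{lem:tail}(b). For equality, take $\Sigma=I$ in Lemma~\ref{lem:null}. The $B_i$ are then projections onto mutually orthogonal lines.
\end{proof}

For normal data with $v_j=v\in(0,1)$, the length of $\mathcal I_n$ is $2z\sqrt{g(v)/n}\,\{1+o_P(1)\}$. In the worst case at each $v$, even a CI that uses the entire sample cannot be shorter.

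\begin{cor}
Let $v\in(0,1)$ and $0<l<z\sqrt{g(v)}$. There are a dimension $d$ and a covariance matrix $\Sigma_0$ with $v_j=v$ such that, for normal data, every neighbourhood $\mathcal N$ of $\Sigma_0$ and every sequence of random intervals $\mathcal J_n$ based on the sample satisfy
\[
\liminf_{n\to\infty}\ \inf_{\Sigma\in\mathcal N}\Pr\big(v_j\in\mathcal J_n,\ |\mathcal J_n|\le2l/\sqrt n\big)<1-\alpha .
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:sharp}, choose $\Sigma_0$ with $\omega^2=\avar(\xi_j)>l^2/z^2$. As $V_j$ is the maximum likelihood estimator, $\omega^2$ is the information bound. If the conclusion failed, the midpoint of $\mathcal J_n$ would be within $l/\sqrt n$ of $v_j$ with probability at least $1-\alpha-o(1)$, uniformly on $\mathcal N$. The local asymptotic minimax theorem \cite[Thm.~8.11]{vdV}, with loss $\mathbf 1\{|t|>l\}$, would then give $\Pr\{|N(0,\omega^2)|>l\}\le\alpha$. This contradicts the choice of $\Sigma_0$.
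\end{proof}

\section{Limiting coverage studies}\label{sec:studies}

The Wald CI of \cite{FSN} is $V_j\pm z\{\widehat{\avar}(\xi_j)/n\}^{1/2}$. Its variance estimate is the elliptical delta-method variance, evaluated at the sample correlations and $\hat\kappa$. The numbers in this section come from limit laws, not from simulation.

\subsection{Study A: an uncorrelated response}

\begin{thm}\label{thm:wald}
Let the data be elliptical with finite fourth moments, and let $Y$ be uncorrelated with all $d$ covariates. The infimum, over nonsingular covariance matrices of the covariates, of the limiting coverage of the Wald CI for $v_j$ is $\Pr(\chi_d^2\le4z^2)$.
\end{thm}

\begin{proof}
Since $V_j$ is invariant under scaling of $\hat S$, the estimated variance is $2\hat\kappa\tr\{(\nabla V_j\,\hat S)^2\}$. By \eqref{eq:null}, $n$ times this converges in law to $4\kappa^2|B_j\zeta|^2$, jointly with the limit in Lemma~\ref{lem:null}. As $v_j=0$, the squared Wald statistic converges in law to
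\[
\frac{(\zeta^\top B_j\zeta)^2}{4|B_j\zeta|^2}.
\]
This variable is almost surely positive and is homogeneous of degree two in $\zeta$, so its law is continuous. As in \cite[Prop.~3.6]{DX}, the Cauchy--Schwarz inequality bounds it by $|\zeta|^2/4$. By Lemma~\ref{lem:null} with $m=d$, it converges to that bound along a sequence of designs.
\end{proof}

Table~\ref{tab:wald} evaluates this at the $95\%$ level. The worst-case coverage decreases in $d$ and first falls below the nominal level at $d=8$.

\begin{table}[h]
\centering
\caption{Worst limiting coverage of the $95\%$ Wald CI for an uncorrelated response.}\label{tab:wald}
\begin{tabular}{lccccc}
\toprule
$d$&7&8&16&20&30\\
Coverage&0.968&0.948&0.502&0.245&0.013\\
\bottomrule
\end{tabular}
\end{table}

At the other extreme, $\Sigma=I$ gives a matrix $B_j$ of rank one. The limiting coverage is then $\Pr(\chi_1^2\le4z^2)\approx0.9999$, which explains the near-perfect coverage reported in \cite{FSN} at zero correlation.

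\subsection{Study B: weak equicorrelation}

Let the data be normal, with all correlations equal to $\delta/\sqrt n$. The sample and population correlation matrices are both within $O_P(n^{-1/2})$ of $I$, so we can apply \eqref{eq:null} about $\Sigma=I$. We obtain $nv_1\to\delta^2$, and $(nV_1,\,n\widehat{\avar}(\xi_1))$ converges in law to $(u^2,4u^2)$ with $u\sim N(\delta,1)$. The limiting Wald coverage is
\[
\Pr\big(|u^2-\delta^2|\le2z|u|\big).
\]
At the $95\%$ level and $\delta=2$, this is about $0.876$ for every $d$. The value $\delta=2$ corresponds to correlation $0.1$ and $n=400$, inside the range where \cite{FSN} observed a dip in coverage. Theorem~\ref{thm:ci} shows that the $95\%$ Fisher interval keeps its level asymptotically in both studies.

\subsection{Summary and recommendations}

The Fisher interval is suited to shares that may be small, and to cases where the correlation matrix is unavailable. It can be very conservative for large shares in highly collinear designs. For example, as a common correlation tends to one, $v_j\to1/d$ while $M_j\to0$. For elliptical data and a share well away from zero, the Wald CI computed by Remark~\ref{rem:closed} is valid at each fixed $\Sigma$ and is asymptotically no longer.

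\section{Application: the Melbourne real estate table}\label{sec:app}

Table~\ref{tab:app} applies \eqref{eq:fisher} to the three leading covariates in \cite[Table~3]{FSN}. We use only the published sample sizes and the Shapley values, which are rounded to two decimals. The kurtosis is not reported there, so we set $\hat\kappa=1$ for illustration. Of the 24 endpoints, 23 agree with the published ones to within $0.01$, although no correlation enters our calculation.

\begin{table}[h]
\centering
\caption{Published Wald CIs and Fisher intervals, at level $95\%$.}\label{tab:app}
\begin{tabular}{llccc}
\toprule
Subgroup&Covariate&$V_j$&Published&Fisher\\
\midrule
near 2019, $n=1203$&CBD&0.19&(0.15, 0.23)&(0.15, 0.23)\\
&land&0.09&(0.06, 0.12)&(0.06, 0.12)\\
&room&0.07&(0.05, 0.09)&(0.04, 0.10)\\
far 2019, $n=953$&CBD&0.03&(0.02, 0.05)&(0.01, 0.05)\\
&land&0.14&(0.10, 0.18)&(0.10, 0.18)\\
&room&0.19&(0.15, 0.23)&(0.15, 0.24)\\
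near 2020, $n=1824$&CBD&0.20&(0.17, 0.23)&(0.17, 0.23)\\
&land&0.09&(0.07, 0.11)&(0.07, 0.12)\\
&room&0.07&(0.05, 0.08)&(0.05, 0.09)\\
far 2020, $n=1130$&CBD&0.10&(0.06, 0.12)&(0.07, 0.14)\\
&land&0.13&(0.10, 0.17)&(0.10, 0.17)\\
&room&0.12&(0.09, 0.16)&(0.09, 0.16)\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

A Shapley value, the sample size and one kurtosis coefficient suffice for an asymptotically valid CI at the usual confidence levels, for any degree of collinearity, as long as the value stays away from one. For normal data, the length of this CI is asymptotically optimal in the worst case at each value.

The inequalities in Theorem~\ref{thm:bound} and in parts 1 and 3 of Theorem~\ref{thm:ci} do not use the uniform distribution on orderings. They hold for any fixed distribution on orderings. In particular, they cover the Owen decomposition for grouped covariates \cite{HS}, which \cite{FSN} named as a topic for future work.

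Our coverage statements are limits for fixed $d$, and we make no finite-sample claim. We have not determined the sharp variance bound for $v>1/2$ in a fixed dimension $d\ge2$, nor the supremum of the total variance $\sum_j\avar(\xi_j)$.

\begin{thebibliography}{99}
\bibitem{BBCM} B.~Broto, F.~Bachoc, L.~Clouvel and J.-M.~Martinez. Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780.
\bibitem{DX} M.~Drton and H.~Xiao. Wald tests of singular hypotheses. \emph{Bernoulli} 22 (2016), 38--59.
\bibitem{Fisher} R.~A.~Fisher. On the ``probable error'' of a coefficient of correlation deduced from a small sample. \emph{Metron} 1 (1921), 3--32.
\bibitem{FSN} D.~V.~Fryer, I.~Str\"umke and H.~Nguyen. Shapley value confidence intervals for attributing variance explained. arXiv:2001.09593.
\bibitem{Gnasso} A.~Gnasso. Semiparametric inference for conditional Shapley feature importance. arXiv:2609.10313.
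\bibitem{Gromping} U.~Gr\"omping. Relative importance for linear regression in R: the package relaimpo. \emph{J. Stat. Softw.} 17 (2006), no.~1.
\bibitem{Hallman} E.~Hallman. Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
\bibitem{HO} L.~V.~Hedges and I.~Olkin. The asymptotic distribution of commonality components. \emph{Psychometrika} 46 (1981), 331--336.
\bibitem{HS} F.~Huettner and M.~Sunder. Axiomatic arguments for decomposing goodness of fit according to Shapley and Owen values. \emph{Electron. J. Stat.} 6 (2012), 1239--1250.
\bibitem{Kruskal} W.~Kruskal. Relative importance by averaging over orderings. \emph{Amer. Statist.} 41 (1987), 6--10.
\bibitem{LMG} R.~H.~Lindeman, P.~F.~Merenda and R.~Z.~Gold. \emph{Introduction to Bivariate and Multivariate Analysis}. Scott, Foresman, 1980.
\bibitem{LC} S.~Lipovetsky and M.~Conklin. Analysis of regression in game theory approach. \emph{Appl. Stoch. Models Bus. Ind.} 17 (2001), 319--330.
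\bibitem{Mardia} K.~V.~Mardia. Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika} 57 (1970), 519--530.
\bibitem{OF} I.~Olkin and J.~D.~Finn. Correlations redux. \emph{Psychol. Bull.} 118 (1995), 155--164.
\bibitem{RS} F.~Roosta-Khorasani and G.~J.~Sz\'ekely. Schur properties of convolutions of gamma random variables. \emph{Metrika} 78 (2015), 997--1014.
\bibitem{SB} G.~J.~Sz\'ekely and N.~K.~Bakirov. Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126 (2003), 184--202.
\bibitem{vdV} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{WSS} J.~Whitehouse, A.~Sawarni and V.~Syrgkanis. Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532.
\bibitem{WF} B.~D.~Williamson and J.~Feng. Efficient nonparametric statistical inference on population feature importance using Shapley values. \emph{Proc. 37th ICML}, 2020.
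\end{thebibliography}

\end{document}
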